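# Loss Function Selection for Kernel Quantile Regression: One Quantile Level Matches Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much can be gained in regularized regression by selecting the training loss. For additive noise with an arbitrary unknown distribution, we show that it is enough to select the level of a quantile loss. Up to logarithmic factors, a quantile regression fit chosen from the data is as accurate as the best fit obtainable from any convex loss, even if that loss and its regularization parameter are chosen by an oracle who sees the data and the true function. We prove this for Gaussian linear regression and, in the worst case over a ball and against fits of moderate norm, for Sobolev kernels. No density, moment, symmetry or shape condition is placed on the noise. The selection rule works for every bounded kernel. It rests on the fact that the gap between fits at neighboring levels bounds the error of the fit between them. As a consequence, training at the "wrong" level and shifting the result can predict a conditional quantile polynomially faster than training at the target level.

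## 1. Introduction

Given observations $(X_1,Y_1),\dots,(X_n,Y_n)$ and a kernel, kernel quantile regression (KQR) computes

$$\hat f(\eta,\lambda)\in\arg\min_f\ \sum_{i=1}^n L_\eta(Y_i-f(X_i))+\frac\lambda2\|f\|^2,\qquad L_\eta(z)=\eta z+(-z)_+ . \tag{1}$$

Here $\|f\|$ is the norm induced by the kernel, with the intercept left unpenalized. Li et al. (2007) computed the path of solutions in $\lambda$. Rosset (2009) mapped the whole surface $(\eta,\lambda)\mapsto\hat f(\eta,\lambda)$ and used it to cross validate $\lambda$ at every level.

Rosset closed with a statistical question. To predict the $\tau$-quantile, might it be better to train at some $\eta\ne\tau$? He suggested that a level nearer to $1/2$ could trade bias for variance. Behind this lies a larger question: what can be gained by selecting the loss, and how much of that gain is available inside one parameterized family?

We address these questions in the additive model

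$$Y_i=m(X_i)+\varepsilon_i , \tag{2}$$

where the $\varepsilon_i$ are i.i.d., independent of the inputs, and otherwise arbitrary. Different losses then estimate the same function up to a constant, so they can be compared. Let $Q$ be the quantile function of the noise, with $Q(u)=-\infty$ for $u\le0$ and $Q(u)=\infty$ for $u\ge1$. Write $\bar u=\min(u,1-u)$, and define

$$w(s)=\inf_{0<\eta<1}\Big\{Q\big(\eta+\sqrt{s\bar\eta}\big)-Q\big(\eta-\sqrt{s\bar\eta}\big)\Big\}.$$

This nondecreasing function is roughly the length of the shortest order-statistic confidence interval for a quantile, based on $1/s$ observations.

Our main result is that $w$ governs the accuracy attainable with convex losses. With effective dimension $d$, a point selected from the KQR surface has estimation error about $w(d/n)$, and no convex loss does substantially better. For example, for a linear model with coefficient vector $\beta$ and Gaussian inputs in $\mathbb R^p$, where $C\log^2n\le p\le n$, we obtain with high probability

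$$\text{error of selected KQR}\le C\,w\Big(\frac{Cp\log n}{n}\Big),$$

$$\text{error of every convex loss}\ge\min\Big\{\frac{|\beta|}2,\ w\Big(\frac{p}{Cn\log^3n}\Big)\Big\}.$$

Earlier work on choosing a convex loss treats particular classes of noise. Feng et al. (2024) find and estimate the convex loss of smallest asymptotic variance for regular densities in fixed dimension. Bean et al. (2013) find the best one for log-concave noise when $p$ is proportional to $n$. In these settings the loss affects a constant, which they determine exactly.

For irregular noise the loss affects the rate (Smith, 1994), and Hall and Van Keilegom (2009) asked for methods that adapt to the type of error. Jirak et al. (2014) adapt to one-sided errors with a power-law endpoint. Kao et al. (2024) select the exponent of an $L_q$ loss. Compton and Schramm (2026) show that such a selection attains Hellinger-modulus rates in linear regression with symmetric log-concave errors. In location estimation, Compton and Valiant (2025) use the fact that one threshold nearly captures the Hellinger distance between translates of a log-concave density, and Wang and Gao (2026) express the Hellinger modulus through quantiles. These are the closest precedents for $w$. Separately, Gibbs et al. (2025) adjust the training level of quantile regression to correct its coverage.

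For general noise, information-theoretic benchmarks can be far out of reach of convex losses, so a different lower bound is needed. To our knowledge, ours is the first finite-sample characterization of the accuracy of convex losses that holds for every noise law.

Section 2 shows that the KQR surface certifies its own error, and Section 3 turns this into a selection rule. Section 4 proves the lower bounds for all convex losses. Section 5 returns to the prediction of a given quantile.

## 2. Error Certificates on the Solution Surface

This section does not assume (2). The observations are independent, with common conditional quantile functions $q_u(x)$. We may therefore write $Y_i=q_{U_i}(X_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$ and independent of the inputs.

Let $P$ be the average of the laws of the $X_i$. This covers both i.i.d. inputs and fixed designs. We write $Pg=\int g\,dP$ and

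$$P_Ig=\frac1n\sum_{i:\,U_i\in I}g(X_i),\qquad P_n=P_{(0,1]} .$$

Throughout, $n\ge3$ and $\ell=\log n$. The positive constants $c,C$ may change between occurrences and never depend on the noise law, except in the examples of Section 5. A *grid point* is a multiple of $1/n$.

The kernel is bounded and measurable, with separable Hilbert space $\mathcal H$. Let $\mathcal G=\mathbb R+\mathcal H$, and let $\|g\|$ be the least $\mathcal H$-norm of a function that differs from $g$ by a constant. The corresponding semi-inner product is $\langle\cdot,\cdot\rangle$. For each integer $d\ge1$ fix $\kappa_d\ge0$ such that

$$\sup_xg(x)^2\le d\,\big(Pg^2+\kappa_d^2\|g\|^2\big)\quad\text{for all }g\in\mathcal G. \tag{3}$$

Values of $d$ with no such $\kappa_d$ are ignored. For a fixed design, $x$ ranges over the design points. Then (3) says that the ridge leverage scores at parameter $n\kappa_d^2$ are at most $d/n$, so $d$ is an effective dimension in the sense of Bach (2013). Put

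$$\|g\|_{(d)}=P|g|+\kappa_d\|g\|.$$

We need one probabilistic estimate. Its proof adapts the contraction and duality argument used to embed subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015).

**Lemma 1** *With probability at least $1-1/n$, for all $d\le n$, all intervals $I\subset(0,1]$ with grid endpoints, and all $g\in\mathcal G$,*

$$\big|P_Ig_+-|I|\,Pg_+\big|\le C\Big(\sqrt{|I|d\ell/n}+d\ell/n\Big)\|g\|_{(d)} .$$

**Proof** Fix $d$ and $I$. Under $[f,g]=P(fg)+\kappa_d^2\langle f,g\rangle$, the space $\mathcal G$ is a Hilbert space, of dimension at most $d$ if $\kappa_d=0$. By (3) it has a reproducing kernel $R$ with $R(x,x)\le d$. Hence

$$|R(x,x')|\le d,\qquad PR(x,\cdot)^2\le d,\qquad \kappa_d\|R(x,\cdot)\|\le\sqrt d .$$

The identity $g(x)=[R(x,\cdot),g]$ then gives $\sup|g|\le d\|g\|_{(d)}$.

Let $\gamma=5\ell$, with conjugate exponent $\gamma'$. If $\|g\|_{(d)}\le1$, interpolation gives $\|g\|_{L_{\gamma'}(P)}\le d^{1/\gamma}\le e$. Take independent random signs $\sigma_i$ and put $Z=\sum_i\sigma_i1\{U_i\in I\}R(X_i,\cdot)$. By Hölder's inequality,

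$$\sup_{\|g\|_{(d)}\le1}\Big|\sum_i\sigma_i1\{U_i\in I\}g(X_i)\Big|=\sup_{\|g\|_{(d)}\le1}|[Z,g]|\le e\|Z\|_{L_\gamma(P)}+[Z,Z]^{1/2}.$$

For each $x$, the variable $Z(x)$ is a sum of independent centered terms bounded by $d$, with total variance at most $n|I|d$. By Bernstein's inequality and Fubini's theorem, the $\gamma$-th moment norm of $\|Z\|_{L_\gamma(P)}$ is at most $C(\sqrt{n|I|d\gamma}+d\gamma)$. The Hilbert space version of Bernstein's inequality (Pinelis, 1994) gives the same bound for $[Z,Z]^{1/2}$, since the summands have norm at most $\sqrt d$ and total second moment at most $n|I|d$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) transfer this moment bound, up to a factor of 4, to the supremum of $n|P_Ig_+-|I|Pg_+|$. Markov's inequality gives failure probability $e^{-\gamma}=n^{-5}$, and there are at most $n^3$ pairs $(d,I)$. ■

Fix a large absolute constant $C_0$. Given $d$, a grid point $\eta\in(0,1)$ and a trial norm $b>0$, let $\alpha$ be the smallest positive grid point with $\alpha^2\ge C_0\bar\eta\,d\ell/n$. We call $(d,\eta,b)$ a *candidate* if $22\alpha\le\bar\eta$. Its fit is $\hat f(\eta,\lambda)$ with $\lambda=2n\alpha\kappa_d/b$, and its *radius* is

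$$\Gamma=4P_n\big(\hat f(\eta+10\alpha,\lambda)-\hat f(\eta-10\alpha,\lambda)\big)+9b\kappa_d .$$

Any minimizers may be used. The radius is observable. The next theorem shows that it bounds the error, and is in turn bounded by the spacing of the true quantiles.

**Theorem 2** *On the event of Lemma 1, consider any candidate such that $q_u\in\mathcal G$ and $\|q_u\|\le b$ whenever $|u-\eta|\le11\alpha$. Then*

$$\|\hat f(\eta,\lambda)-q_\eta\|_{(d)}\ \le\ \Gamma\ \le\ 14\,P(q_{\eta+11\alpha}-q_{\eta-11\alpha})+63\,b\kappa_d .$$

**Proof** Write $t=b\kappa_d$ and $\hat f_u=\hat f(u,\lambda)$. Let $u\in\{\eta,\eta\pm10\alpha\}$ and $\xi_i=u-1\{U_i\le u\}$. Every candidate has $\alpha\ge C_0d\ell/n$ and $\bar u\le2\bar\eta$. Also,

$$\frac1n\sum_i\xi_ig(X_i)=uP_ng-P_{(0,u]}g=P_{(u,1]}g-(1-u)P_ng .$$

Use the first form if $u\le1/2$ and the second otherwise, and apply Lemma 1 to $\pm g$. For large $C_0$ and grid intervals $I$ of length $\alpha$, we get

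$$\Big|\frac1n\sum_i\xi_ig(X_i)\Big|\le\frac\alpha8\|g\|_{(d)},\qquad|P_Ig_+-\alpha Pg_+|\le\frac\alpha8\|g\|_{(d)},\qquad|P_ng-Pg|\le\frac18\|g\|_{(d)} . \tag{4}$$

*Step 1: the error at one level.* Let $A_u(f)=n^{-1}\sum_iL_u(Y_i-f(X_i))$. Then $\hat f_u$ minimizes $\Phi_u(f)=A_u(f)+\alpha\kappa_d\|f\|^2/b$. With $g=f-q_u$ and $z_i=Y_i-q_u(X_i)$, the identity of Knight (1998) reads

$$A_u(f)-A_u(q_u)=-\frac1n\sum_i\xi_ig(X_i)+\frac1n\sum_{U_i>u}(g(X_i)-z_i)_++\frac1n\sum_{U_i\le u}(z_i-g(X_i))_+ . \tag{5}$$

Put $a=q_{u+\alpha}-q_u$, $a'=q_u-q_{u-\alpha}$ and $W_u=P(a+a')$. Both functions are nonnegative, and $\|a\|_{(d)}+\|a'\|_{(d)}\le W_u+4t$. Keeping only the terms with $U_i\in(u-\alpha,u+\alpha]$, the last two sums in (5) total at least

$$P_{(u,u+\alpha]}(g_+-a)+P_{(u-\alpha,u]}\big((-g)_+-a'\big).$$

By (4),

$$A_u(f)-A_u(q_u)\ge\alpha\big(P|g|-\tfrac38\|g\|_{(d)}-\tfrac98W_u-\tfrac12t\big).$$

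Since $\kappa_d\|g\|\le\kappa_d\|f\|^2/b+5t/4$, it follows that

$$\Phi_u(f)\ge A_u(q_u)+\alpha\big(\tfrac58\|g\|_{(d)}-\tfrac98W_u-\tfrac74t\big). \tag{6}$$

Comparing with $\Phi_u(q_u)\le A_u(q_u)+\alpha t$ gives

$$\|\hat f_u-q_u\|_{(d)}\le2W_u+5t. \tag{7}$$

*Step 2: the observed gap is not too small.* Put $W=W_\eta$, $G=P_n(\hat f_{\eta+10\alpha}-\hat f_{\eta-10\alpha})$ and $\Phi^*(u)=\min\Phi_u$. Let

$$S=2\Phi^*(\eta)-\Phi^*(\eta+10\alpha)-\Phi^*(\eta-10\alpha).$$

The objective $\Phi_u(f)$ is affine in $u$, with slope $n^{-1}\sum_iY_i-P_nf$. Evaluating $\Phi_\eta$ at $\hat f_{\eta\pm10\alpha}$ therefore gives $S\le10\alpha G$.

For a lower bound on $S$, apply (5) with $u=\eta$ and $f=q_{\eta\pm\alpha}$. The positive parts vanish outside the corresponding band of length $\alpha$. Inside it they are at most $a(X_i)$ or $a'(X_i)$, respectively. So (4) gives

$$A_\eta(q_{\eta+\alpha})+A_\eta(q_{\eta-\alpha})-2A_\eta(q_\eta)\le\alpha\big(\tfrac54W+t\big),\qquad P_n(q_{\eta+\alpha}-q_{\eta-\alpha})\ge\tfrac78W-\tfrac14t .$$

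Now bound $\Phi^*(\eta)$ below by (6), and bound $\Phi^*(\eta\pm10\alpha)$ above by evaluating at $q_{\eta\pm\alpha}$. We obtain

$$S/\alpha\ \ge\ 10\big(\tfrac78W-\tfrac14t\big)-\big(\tfrac94W+\tfrac72t\big)-\big(\tfrac54W+t\big)-2t=\tfrac{21}4W-9t .$$

Hence $W\le2G+2t$, and (7) yields $\|\hat f_\eta-q_\eta\|_{(d)}\le4G+9t=\Gamma$.

*Step 3: the observed gap is not too large.* Let $W^*=P(q_{\eta+11\alpha}-q_{\eta-11\alpha})$, so that $W_{\eta+10\alpha}+W_{\eta-10\alpha}\le W^*$. By (4) and (7),

$$G\le\tfrac98\|\hat f_{\eta+10\alpha}-\hat f_{\eta-10\alpha}\|_{(d)}\le\tfrac98\big((W^*+2t)+(2W^*+10t)\big).$$

Thus $\Gamma\le14W^*+63t$. ■

## 3. Selecting the Level and the Regularization

From now on we assume (2), so that $q_u=m+Q(u)$. The function $m$ is identified only up to a constant, and we measure error by

$$D(f,g)=\min_{c\in\mathbb R}P|f-g-c| .$$

If $\|m\|$ were known, we would pick the candidate of smallest radius. A comparison in the manner of Lepski (1990) removes the need to know it.

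> **Algorithm 1: Level selection**
>
> **Input:** The KQR surface, the numbers $\kappa_d$, and a finite set $\mathcal B$ of trial norms, such as a range of powers of 2.
>
> 1. Read off the fit and the radius of every candidate $(d,\eta,b)$ with $b\in\mathcal B$.
> 2. Find the least $\hat b\in\mathcal B$ such that any two candidates with $b\ge\hat b$ have fits within $D$-distance equal to the sum of their radii.
> 3. Among the candidates with $b\ge\hat b$, return the fit $\hat f$ of smallest radius. If there is no such $\hat b$, or no candidate, return 0.

The algorithm uses $P$ but nothing about the noise. When the input law is unknown, one can condition on the inputs, which makes $P$ their empirical distribution.

**Theorem 3** *For every noise law, with probability at least $1-1/n$, the following holds for all $B\in\mathcal B$ with $B\ge\|m\|$:*

$$D(\hat f,m)\le189\,\inf_d\big\{w(C_1d\ell/n)+B\kappa_d\big\},\qquad C_1=10^4C_0 .$$

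**Proof** Work on the event of Lemma 1. By Theorem 2, each candidate with $b\ge B$ is within its radius of $m$. Hence $\hat b\le B$. The triangle inequality then gives $D(\hat f,m)\le3\Gamma$ for the radius $\Gamma$ of any candidate with $b=B$. That is,

$$D(\hat f,m)\le42\big(Q(\eta+11\alpha)-Q(\eta-11\alpha)\big)+189B\kappa_d .$$

Fix $d$ and put $s=C_0d\ell/n\ge1/n$. Take any $\eta_0$ for which the window $\eta_0\pm\alpha_0$, with $\alpha_0=100\sqrt{s\bar\eta_0}$, lies inside $(0,1)$. Then $\bar\eta_0>\alpha_0>10^4s$.

The grid point $\eta$ nearest to $\eta_0$ has $0.99\le\bar\eta/\bar\eta_0\le1.01$ and $\alpha\le2\sqrt{s\bar\eta}\le\alpha_0/40$. So $(d,\eta,B)$ is a candidate, and $\eta\pm11\alpha$ lie inside the window. Taking the infimum over $\eta_0$ finishes the proof. ■

## 4. Comparison with All Convex Losses

Call $f\in\mathcal G$ a *convex-loss fit* if it minimizes

$$\mathcal L\big(Y_1-f(X_1),\dots,Y_n-f(X_n)\big)+\frac\lambda2\|f\|^2$$

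for some $\lambda>0$ and some convex, permutation invariant $\mathcal L:\mathbb R^n\to\mathbb R$. This includes least squares, Huber, $\epsilon$-insensitive, $L_q$ and composite quantile losses. It also includes nonseparable criteria such as rank dispersions. Both $\mathcal L$ and $\lambda$ may depend on the data, on the noise law and on $m$.

Let $e$ be the residual vector of such a fit. There is a subgradient $\theta\in\partial\mathcal L(e)$ such that

$$\sum_i\theta_ih(X_i)=\lambda\langle f,h\rangle\ \ \text{for all }h\in\mathcal G,\qquad(\theta_i-\theta_j)(e_i-e_j)\ge0\ \ \text{for all }i,j. \tag{8}$$

The first property is stationarity. The second is the subgradient inequality at the vector obtained by exchanging $e_i$ and $e_j$. Our lower bounds show that an overly accurate fit cannot have both.

### 4.1 Sobolev Kernels

Let the $X_i$ be uniform on $[0,1]^p$, let $\nu>p/2$ be an integer, and take

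$$\|g\|^2=\sum_{1\le|k|\le\nu}\int(\partial^kg)^2 .$$

In this subsection constants may depend on $\nu$ and $p$, and $n$ exceeds a threshold depending only on them. On a cube $\Omega$ of side $\rho\le1$, the rescaled Sobolev inequality is

$$\sup_\Omega|g|\le C\rho^{-p}\int_\Omega|g|+C\rho^{\nu-p/2}\|g\|_\Omega , \tag{9}$$

where $\|g\|_\Omega$ is defined by integrating over $\Omega$ only. It shows that (3) holds with $\kappa_d=Cd^{-\nu/p}$ for all $d\ge C$.

Divide $[0,1]^p$ into $d=\rho^{-p}$ cubic cells of side $\rho$, where

$$\ell^9\le d\le n/\ell^2 .$$

Fix a smooth nonzero $\phi$ with $|\phi|\le1$, compactly supported in the open unit cube and odd about its center. Let $\phi_j$ be its translate and dilate to cell $j$. Put $u_0=d/n$.

We first build a nonnegative combination of the $\phi_j$ that is positive on average where the noise is low, and negative on average where it is high, at all scales at once.

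**Lemma 4** *With probability at least $1-n^{-2}$, there are weights $c_j\in[0,\ell^2]$ with the following property. If $\mathcal J$ contains all but at most $2d/\ell^4$ cells, then $h=\sum_{j\in\mathcal J}c_j\phi_j$ satisfies:*

*(a) $h(X_i)\ge0$ if $U_i\le2u_0$, and $h(X_i)\le0$ if $U_i\ge1-2u_0$;*

*(b) $\sum_{U_i\le u}h(X_i)\ge c\sqrt{ndu/\ell}$ for all grid points $u\in[u_0,1/2]$;*

*(c) $\sum_{U_i>u}h(X_i)\le-c\sqrt{nd(1-u)/\ell}$ for all grid points $u\in[0,1-u_0]$.*

**Proof** Define

$$\zeta(u)=\begin{cases}1&u\le2u_0,\\ \sqrt{u_0/(\ell u)}&2u_0<u\le1/2,\\ -3\sqrt{u_0/(\ell(1-u))}&1/2<u<1-2u_0,\\ -1&u\ge1-2u_0.\end{cases}$$

For large $n$ we have $|\zeta|\le1$ and $\int_0^1\zeta^2\le14u_0$. Direct integration, using $u_0\le\ell^{-2}$, gives

$$\int_0^u\zeta\ge\sqrt{u_0u/\ell}\quad(u_0\le u\le\tfrac12),\qquad\int_u^1\zeta\le-\sqrt{u_0(1-u)/\ell}\quad(0\le u\le1-u_0).$$

Suppose first that the sample size is Poisson with mean $n$. The cells are then independent, with $1/u_0$ observations each on average. Consider the Riesz products and partial sums

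$$\pi_j=\prod_i\big(1+\zeta(U_i)\operatorname{sign}\phi_j(X_i)\big),\qquad V_j(u)=\sum_{U_i\le u}\phi_j(X_i),\qquad V_j'(u)=\sum_{U_i>u}\phi_j(X_i).$$

Since $\phi$ is odd, the product and Mecke formulas for Poisson processes give

$$\mathbb E\pi_j=1,\qquad\mathbb E\pi_j^4\le\exp\Big(\frac7{u_0}\int_0^1\zeta^2\Big)\le C,\qquad\mathbb E\,\pi_jV_j(u)=\frac{\int|\phi|}{u_0}\int_0^u\zeta .$$

The same formula holds for $V_j'(u)$ with $\int_u^1\zeta$.

Let $E_j$ be the event that the following three conditions hold:

- $\pi_j\le\ell^2$;
- $|V_j(u)|\le2\ell\sqrt{u/u_0}$ at all grid points $u\ge u_0$;
- $|V'_j(u)|\le2\ell\sqrt{(1-u)/u_0}$ at all grid points $u\le1-u_0$.

The inequalities of Markov and Bernstein give $\mathbb P(E_j^c)\le C\ell^{-8}$. Set $c_j=\pi_j1_{E_j}$. Property (a) holds because an extreme observation with the wrong sign makes $\pi_j$ vanish.

For $u\ge u_0$ we have $\mathbb EV_j(u)^4\le4(u/u_0)^2$. By Hölder's inequality, for $u_0\le u\le1/2$,

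$$\mathbb E\,c_jV_j(u)\ge\big(c\ell^{-1/2}-C\ell^{-4}\big)\sqrt{u/u_0},\qquad\text{while}\qquad|c_jV_j(u)|\le2\ell^3\sqrt{u/u_0}.$$

Note that $d\sqrt{u/u_0}=\sqrt{ndu}$. Hoeffding's inequality gives $\sum_jc_jV_j(u)\ge c\sqrt{ndu/\ell}$, except with probability $e^{-cd/\ell^7}\le e^{-c\ell^2}$. Deleting $2d/\ell^4$ cells changes the sum by at most $4\sqrt{ndu}/\ell$. This proves (b), and the same argument applied to $V_j'$ proves (c).

Finally, take a union bound over the grid and condition on the sample size being $n$. The conditioning multiplies the failure probability by at most $e\sqrt n$. ■

Now take the regression function

$$m_d=r\sum_j\phi_j,\qquad r=c_0Bd^{-\nu/p},$$

with $c_0$ small enough that $\|m_d\|\le B$.

**Proposition 5** *Let $m=m_d$ and $s=d/(n\ell^6)$. With probability at least $1-1/n$, the following holds. If a convex-loss fit $f$ has $\|f\|\le B\ell$ and $D(f,m)\le r/\ell^5$, then*

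$$w(s)\le C\ell^3r.$$

*If in addition $f=\hat f(\tau,\lambda)$, the noise has a density bounded by $M$, and $n\ge n_0(\tau)$, then $\sqrt{s\bar\tau}\le CM\ell^3r$.*

**Proof** We work on the intersection of three events:

- the event of Lemma 4;
- the same event with $(U_i,\phi)$ replaced by $(1-U_i,-\phi)$;
- the event that every interval $I$ contains at most $C(n|I|+\ell)$ of the $U_i$, every cell contains at most $2n/d$ observations, and the empirical distribution function of the $U_i$ is within $1/\ell$ of uniform.

Standard binomial tail bounds show that the third fails with probability $O(n^{-2})$.

*Step 1: good cells.* Let $\Delta$ be $f-m$ minus a constant, chosen so that $P|\Delta|\le r/\ell^5$. Call a cell $\Omega$ *good* if

$$\rho^{-p}\int_\Omega|\Delta|\le r/\ell\qquad\text{and}\qquad\|\Delta\|_\Omega^2\le\ell^4\|\Delta\|^2/d .$$

At most $2d/\ell^4$ cells are not good. Since $\|\Delta\|\le2B\ell$, inequality (9) gives $|\Delta|\le R:=C\ell^3r$ on good cells. Integration by parts shows that for a good cell $j$,

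$$\langle f,\phi_j\rangle=r\|\phi_j\|^2+\langle\Delta,\phi_j\rangle\ge r\rho^{p-2\nu}(c-C/\ell)>0 .$$

Let $\mathcal J$ be the set of good cells, and let $h$ come from either version of Lemma 4. Its weights on $\mathcal J$ are nonnegative and not all zero. By (8),

$$\sum_i\theta_ih(X_i)=\lambda\langle f,h\rangle>0. \tag{10}$$

*Step 2: the level sets of $\theta$.* Up to a common constant, the residuals are $e_i=\varepsilon_i-\Delta(X_i)$. For real $z$ let $S_z=\{i:\theta_i<z\}$ and $y(z)=\max_{i\in S_z}e_i$, with $\max\emptyset=-\infty$. By (8),

$$\{i:e_i<y(z)\}\subset S_z\subset\{i:e_i\le y(z)\}.$$

Define $\eta=\eta(z)$ and $\alpha=\alpha(z)$ by

$$\eta-\alpha=\mathbb P(\varepsilon<y(z)-R),\qquad\eta+\alpha=\mathbb P(\varepsilon\le y(z)+R),$$

where $\varepsilon$ is a fresh noise variable. Then $\eta(z)$ is nondecreasing, and among the observations in good cells,

$$\{i:U_i<\eta-\alpha\}\subset S_z\subset\{i:U_i\le\eta+\alpha\}. \tag{11}$$

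Suppose that $w(s)>2R$. The function $Q$ varies by at most $2R$ on $(\eta-\alpha,\eta+\alpha)$, so we must have

$$\alpha\le\sqrt{s\bar\eta}\qquad\text{for every }z. \tag{12}$$

*Step 3: (11) and (12) contradict (10).* Assume first that $\eta(0)\le1/2$, and take $h$ from the first version of Lemma 4. We claim that $\sum_{i\in S_z}h(X_i)\ge0$ for every $z<0$.

If $\eta<u_0$, then $\eta+\alpha\le2u_0$, and the claim follows from (a). Otherwise apply (b) at $u=\lfloor n\eta\rfloor/n$. By (11), replacing $\{U_i\le u\}$ with $S_z$ changes the sum by at most

$$C\ell^2(n\alpha+\ell)\le C\sqrt{nd\eta}/\ell .$$

Here we used (12) and $\sqrt{nd\eta}\ge d\ge\ell^9$. This is smaller than the margin in (b), which proves the claim.

In the same way, (a) and (c), with $u=\lceil n\eta\rceil/n$, give $\sum_{i\notin S_z}h(X_i)\le0$ for every $z>0$. Therefore

$$\sum_i\theta_ih(X_i)=\int_0^\infty\sum_{i\notin S_z}h(X_i)\,dz-\int_{-\infty}^0\sum_{i\in S_z}h(X_i)\,dz\le0,$$

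contradicting (10). If $\eta(0)>1/2$, use the second version of Lemma 4, in which (b) holds on $[u_0,1]$ and (c) holds on $[1/2,1-u_0]$. We conclude that $w(s)\le2R$.

*Step 4: a fixed quantile loss.* For the loss $L_\tau$, the set $S_z$ is empty when $z\le\tau-1$ and full when $z>\tau$. In these cases (11) holds with $\alpha=0$ and $\eta=0$ or $1$. All other $S_z$ share one threshold, the one corresponding to a zero residual. They therefore satisfy (11) with one common pair $(\eta,\alpha)$, and $\alpha\le MR$.

Taking $h=1$ in (8) gives $\sum_i\theta_i=0$. So at most $n\tau$ residuals are negative and at least $n\tau$ are nonpositive. At most $4n/\ell^4$ observations lie outside good cells, and hence $|\eta-\tau|\le\alpha+2/\ell$.

If $MR\le\sqrt{s\bar\tau/2}$, then for large $n$ we have $\bar\eta\ge\bar\tau/2$, and (12) holds. Step 3 again gives a contradiction. ■

Define the rate

$$\mathcal R=\min_{d\ge1}\big\{w(d/n)+Bd^{-\nu/p}\big\},$$

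where $d$ now ranges over all positive integers.

**Theorem 6** *Let $a=12\nu/p+5$. Consider any noise law and any $B$ such that $B\ell^an^{-\nu/p}\le\mathcal R\le B\ell^{-a}$.*

*(i) If $\|m\|\le B$ and $\mathcal B$ meets $[B,2B]$, then with probability at least $1-1/n$, Algorithm 1 has $D(\hat f,m)\le C\ell^{\nu/p}\,\mathcal R$.*

*(ii) There is an $m$ with $\|m\|\le B$ such that, with probability at least $1-1/n$, every convex-loss fit with $\|f\|\le B\ell$ has $D(f,m)\ge\ell^{-a}\,\mathcal R$.*

**Proof** The minimizer $d^*$ in the definition of $\mathcal R$ is at least $(B/\mathcal R)^{p/\nu}\ge\ell^{12}$. Theorem 3 with $d=\lfloor d^*/(C_1\ell)\rfloor$ gives (i).

For (ii), let $d_0$ be the least integer with $Bd_0^{-\nu/p}\le\mathcal R/2$. Then $w(d_0/n)\ge\mathcal R/2$. Choose a $p$-th power $d$ between $d_0\ell^9$ and $2^pd_0\ell^9$. The lower restriction on $\mathcal R$ gives $d\le n/\ell^2$. Since $\nu/p>1/2$,

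$$w\big(d/(n\ell^6)\big)\ge Bd_0^{-\nu/p}\ge\ell^4Bd^{-\nu/p}>C\ell^3r .$$

By Proposition 5, every fit under consideration has $D(f,m_d)>r/\ell^5\ge c\,\ell^{-9\nu/p-5}\mathcal R$. ■

The restrictions on $\mathcal R$ exclude only the two degenerate ends. A constant fit has error $O(B)$, and $Bn^{-\nu/p}$ is the rate of recovery from noiseless data. Part (i) does not use the lower restriction.

### 4.2 The Linear Kernel

For linear models the lower bound holds at each coefficient vector, with no restriction on the norm of the fit. We write $|\cdot|$ for the Euclidean norm.

**Theorem 7** *Let the $X_i$ be standard Gaussian in $\mathbb R^p$, with $C\ell^2\le p\le n$, and let $m(x)=\beta^\top x$. For every noise law and every $\beta$, the following hold with probability at least $1-C/n$.*

*(i) Algorithm 1, applied conditionally on the inputs and with $\max\mathcal B\ge|\beta|$, returns a slope $\hat\beta$ with $|\hat\beta-\beta|\le C\,w(Cp\ell/n)$.*

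*(ii) The slope $\tilde\beta$ of every convex-loss fit satisfies*

$$|\tilde\beta-\beta|\ge\min\big\{|\beta|/2,\ w\big(p/(Cn\ell^3)\big)\big\}.$$

**Proof** In (i) we may assume $n\ge Cp$, since $w(s)=\infty$ for $s\ge1/2$. By standard Gaussian concentration, with probability at least $1-C/n$ we have $\max_i|X_i|^2\le Cp$ and $P_n|v_0+v^\top x|\ge c(v_0^2+|v|^2)^{1/2}$ for all $v_0,v$. Hence we may take $\kappa_d=0$ for $d=\lceil Cp\rceil$, and $|\hat\beta-\beta|\le CD(\hat f,m)$. Now apply Theorem 3.

For (ii), relabel the observations so that $U_1<\dots<U_n$. The design matrix $\mathbf X$ is still standard Gaussian. Fix a small absolute constant $\delta$. For an index $k$ write $\bar k=\min(k,n-k)$, and put

$$k_0=\lceil\delta p\rceil,\qquad j_k=\Big\lceil\delta^2\sqrt{p\bar k}\,/\ell\Big\rceil\quad(k_0\le k\le n-k_0).$$

Call these indices $k$ *central*. The condition $p\ge C\ell^2$ ensures that $100\ell\le j_k\le2\delta^{3/2}\bar k/\ell$ and $j_k\ge\delta^{5/2}p/\ell$.

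Let $\mathcal C$ be the cone of vectors $z\in\mathbb R^n$ whose coordinates with $k_0<i\le n-k_0$ are nondecreasing after at most $4j_{k_0}$ of them are deleted.

*Step 1: three events.* The following hold with probability at least $1-C/n$.

- (E1) For central $k$, the interval $[U_k,U_{k+j_k}]$ has length at least $j_k/(2n)$, and its points $u$ satisfy $\bar u\le2\bar k/n$.
- (E2) If $z\in\{-1,0,1\}^n$ has at most $j$ nonzero entries, then $|\mathbf X^\top z|\le C(\sqrt{jp}+j\sqrt\ell)$.
- (E3) For $z\in\mathcal C$, the component of $\mathbf X^\top z$ along $\beta$ has length at most $0.1\sqrt p\,|z|$, and the orthogonal component has length at least $0.8\sqrt p\,|z|$.

Here we assume $\beta\ne0$, as otherwise there is nothing to prove. Event (E1) follows from binomial tail bounds, and (E2) from Gaussian concentration and a union bound.

For (E3), the projection of a standard Gaussian vector on a monotone cone of dimension at most $n$ has mean square at most $1+\ell$ (Amelunxen et al., 2014). The free coordinates add at most $2k_0+4j_{k_0}$ to this. There are at most $(n+1)^{4j_{k_0}}$ choices of deleted coordinates, and $j_{k_0}\ell\le\delta p$. By Gaussian concentration, the set $T$ of unit vectors in $\mathcal C$ therefore satisfies

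$$\omega:=\mathbb E\sup_{z\in T}|\gamma^\top z|\le C\sqrt{\delta p},\qquad\gamma\sim N(0,I_n).$$

The matrix deviation inequality (Liaw et al., 2017) states that a standard Gaussian matrix $\mathbf A$ with $k$ rows satisfies $\sup_{z\in T}\big||\mathbf Az|-\sqrt k\big|\le C(\omega+t)$ with probability at least $1-2e^{-t^2}$. Applying it with $t=\sqrt\ell$ to the direction of $\beta$ and to its orthogonal complement gives (E3).

*Step 2: crowded indices.* Consider a convex-loss fit with $v=\tilde\beta-\beta$ and $|v|\le|\beta|/2$. By (8), $\mathbf X^\top\theta=\lambda\tilde\beta\ne0$. Thus $\mathbf X^\top\theta$ makes an angle of at most $30^\circ$ with $\beta$. Rescale so that $|\theta|=1$.

By (8) there is an ordering of the observations in which both $e$ and $\theta$ are nondecreasing. Let $S_k$ be the first $k$ observations in this ordering, and let $T_k=\{1,\dots,k\}$. Put $a_k=\theta_{(k+1)}-\theta_{(k)}\ge0$. Then

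$$\theta=\theta_{(n)}\mathbf 1-\sum_ka_k\mathbf 1_{S_k},\qquad\sum_ka_k\sqrt{\bar k}\le C\sqrt\ell. \tag{13}$$

The inequality follows from summation by parts and Cauchy–Schwarz.

Call a central $k$ *crowded* if $|S_k\setminus T_k|\ge2j_k$. Suppose that no central index is crowded. For central $k$, the vector $z_k=\mathbf 1_{S_k}-\mathbf 1_{T_k}$ then has at most $4j_k$ nonzero entries. By (E2),

$$|z_k|\le C\delta^{3/4}\sqrt{\bar k/\ell},\qquad|\mathbf X^\top z_k|\le C\delta^{3/4}\sqrt{p\bar k/\ell}.$$

Put $\theta'=-\sum_{k\text{ central}}a_kz_k$. For small $\delta$, (13) gives $|\theta'|\le0.1$ and $|\mathbf X^\top\theta'|\le0.1\sqrt p$.

We claim that $\theta-\theta'\in\mathcal C$. Delete the coordinates in $S_{k_0}\setminus T_{k_0}$ and in $T_{n-k_0}\setminus S_{n-k_0}$. On the remaining coordinates with $k_0<i\le n-k_0$, the terms of (13) with noncentral $k$ are constant. The central terms have become $-a_k\mathbf 1_{T_k}$, which are nondecreasing. This proves the claim.

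By (E3), $\mathbf X^\top\theta$ has a component of length at most $0.21\sqrt p$ along $\beta$, and one of length at least $0.62\sqrt p$ orthogonal to it. This contradicts the bound on the angle. So some central $k$ is crowded.

*Step 3: a short noise window.* Take such a $k$ and write $j=j_k$. The set $S_k$ contains $j$ indices above $k+j$, and it omits $j$ indices that are at most $k$. Let $z$ be $+1$ on the former, $-1$ on the latter and zero elsewhere. Then $z^\top\mathbf 1=0$ and $z^\top e\le0$, so

$$j(\varepsilon_{k+j}-\varepsilon_k)\le z^\top\varepsilon\le v^\top\mathbf X^\top z .$$

By (E2) and $j\ge\delta^{5/2}p/\ell$, we get $Q(U_{k+j})-Q(U_k)\le H|v|$ for an integer $H\le C\sqrt\ell$.

Cut $[U_k,U_{k+j}]$ into $H$ equal parts. On one of them, $Q$ increases by at most $|v|$. Let $\eta$ be its midpoint. By (E1), its half-length is at least

$$\frac{j}{4nH}\ge\sqrt{\frac{p\,\bar\eta}{Cn\ell^3}} .$$

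Hence $w(p/(Cn\ell^3))\le|v|$. ■

## 5. Consequences

### 5.1 Some Noise Distributions

Placing the window in the definition of $w$ at the indicated feature gives the following upper bounds, up to constants depending on the noise and on $B$. Algorithm 1 attains each of them, up to a logarithmic factor, without being told which case holds.

| Feature of the noise | $w(s)$ | Sobolev rate |
|---|---|---|
| Density bounded below on some interval | $s^{1/2}$ | $n^{-\nu/(2\nu+p)}$ |
| Density of order $y^{\gamma-1}$ at distance $y$ from an endpoint, $0<\gamma\le2$ | $s^{1/\gamma}$ | $n^{-\nu/(\gamma\nu+p)}$ |
| Density of order $y^{\gamma-1}$ at distance $y$ from an interior point, $0<\gamma<1$ | $s^{1/(2\gamma)}$ | $n^{-\nu/(2\gamma\nu+p)}$ |
| An atom | $0$ for small $s$ | $n^{-\nu/p}$ |

As another example, suppose the noise is zero with probability $\pi\le1/2$ and standard Gaussian otherwise. Then $w(s)=0$ for $s\le c\pi^2$, and $w(s)>0$ for $s\ge C\pi^2$. The sample size $p/\pi^2$ is familiar from upper bounds for regression with oblivious outliers (d'Orsi et al., 2021). In the setting of Theorem 7, it is, up to logarithms, the threshold at which any convex loss can first recover a nonzero $\beta$ exactly.

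### 5.2 Predicting a Given Quantile

A fit at level $\eta$ is biased for $q_\tau$. Under (2) this bias is a constant, so a validation set can remove it. Let the inputs be i.i.d., and let $\hat Q$ be the empirical quantile function of the residuals of $\hat f$ on $N$ independent validation observations. Define

$$\hat q_\tau=\hat f+\hat Q(\tau).$$

These curves never cross.

**Proposition 8** *Suppose the noise has a density bounded by $M$, and put $\epsilon=M\,D(\hat f,m)+\sqrt{(\log N)/N}$. With probability at least $1-2/N^2$, for all $\tau\in(0,1)$,*

$$P|\hat q_\tau-q_\tau|\le D(\hat f,m)+Q(\tau+\epsilon)-Q(\tau-\epsilon).$$

**Proof** Write $\hat f=m+b_0+\Delta$, where $b_0$ is a constant and $P|\Delta|=D(\hat f,m)$. A validation residual plus $b_0$ equals $\varepsilon-\Delta(X)$. Its distribution function is uniformly within $MP|\Delta|$ of that of $\varepsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability,

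$$Q(\tau-\epsilon)\le b_0+\hat Q(\tau)\le Q(\tau+\epsilon)\quad\text{for all }\tau .$$

Finally, $\hat q_\tau-q_\tau=\Delta+b_0+\hat Q(\tau)-Q(\tau)$. ■

We can now answer Rosset's question.

**Corollary 9** *In the setting of Section 4.1, let the noise be uniform or exponential. Fix $\tau\in(0,1)$ and $B\in\mathcal B$, and take $N=n$. For every $m$ with $\|m\|\le B$, with probability at least $1-2/n$,*

$$P|\hat q_\tau-q_\tau|\le C\big((\ell/n)^{\nu/(\nu+p)}+(\ell/n)^{1/2}\big).$$

*On the other hand, for each large $n$ there is an $m$ with $\|m\|\le B$ such that, with probability at least $1-1/n$, every $\lambda>0$ with $\|\hat f(\tau,\lambda)\|\le B\ell$ gives*

$$P|\hat f(\tau,\lambda)-q_\tau|\ge n^{-\nu/(2\nu+p)}\,\ell^{-C}.$$

**Proof** For these laws $w(s)\le Cs$ for small $s$, and $Q$ is Lipschitz near $\tau$. The first bound follows from Theorem 3 and Proposition 8.

For the second, take a $p$-th power $d$ of order $n^{p/(2\nu+p)}\ell^6$. Since $1/2+\nu/p>1$, the last inequality of Proposition 5 fails for large $n$. Hence

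$$P|\hat f(\tau,\lambda)-q_\tau|\ge D(\hat f(\tau,\lambda),m_d)>c_0Bd^{-\nu/p}/\ell^5 .\qquad■$$

Thus a mismatched level can improve the exponent of the rate, even against an oracle choice of $\lambda$ among matched fits of moderate norm. In this example the level that delivers the improvement is of order $d\ell/n$. It moves away from $1/2$, even when the target is the median.

## 6. Conclusions and Future Work

We have shown that one function of the noise, $w$, describes the accuracy available from convex losses, and that the KQR surface attains it up to logarithms. The level direction of the surface also supplies the selection criterion: choose the level at which neighboring fitted curves are closest, after a charge for regularization.

The certificate holds for every bounded kernel and allows heteroscedastic noise. The matching lower bounds are proved for additive noise and for two families of kernels. In the Sobolev case they cover fits of norm at most $B\log n$, and we have not proved that heavily undersmoothed fits obey the same bound. Removing this restriction and treating general kernels are the natural next problems. We have also not optimized the logarithmic factors or the constant $C_0$, which would need calibration in practice.
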